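\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\abstractname}{Summary}

\title{How many rounds of bidding does\\ real-valued optimal transport need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auction methods solve a transport problem by pricing its $N$ sources and repeatedly polling its $M$ sinks. We determine how many such sweeps over the sinks are needed, by any method, when the problem is asymmetric and the storage $S$ is small compared with $M$. For known real costs and integer weights of total $L$, the answer is $\Theta(1+\min\{\log L,\,N\log M\}/\log S)$. For real weights it is $\Theta(N\log M/\log S)$. The upper bounds are attained by a sampling auction that returns an exactly optimal plan. The lower bounds are unconditional, and hold for points in the plane under any smooth norm or the squared Euclidean distance.
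\end{abstract}

\section{Introduction}

Discretizing a semi-discrete transport problem produces a problem with few sources, a very large number of sinks, costs given by a formula, and weights that are arbitrary real numbers. The classical auction algorithms~\cite{B81,BC89} require integer weights. Walsh and Dieci~\cite{WD} removed that requirement, and proved that their general auction terminates on real data with a bounded error.

Their proof does not count iterations. In an experiment that varied only the total weight $L$, they saw the running time grow, and they suggested that the range of the weights should enter any estimate of complexity. This raises two questions. Is the dependence on the weights a feature of particular algorithms, or of the transport problem? And what becomes of it when the weights are real, so that their range is unbounded?

We answer both questions for methods that cannot store all the sinks. Work is measured in \emph{sweeps}: in one sweep, every sink is consulted once. With $M$ sinks, $N$ sources, known costs, and room for $S$ numbers, the number of sweeps that is necessary and sufficient for an exact solution is
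\[
\Theta\left(1+\frac{\min\{\log L,\ N\log M\}}{\log S}\right),
\]
where $L=\infty$ for real weights. This holds whenever $S$ lies between a fixed power of $N\log M$ and a fixed root of $M$.

Thus the weight range matters to every such method. It enters through its logarithm, and it stops mattering at $L=M^{\Theta(N)}$. When $S$ is a fixed root of $M$, integer weights of polynomial size need a constant number of sweeps, independent of $N$. Real weights need $\Theta(N)$ sweeps, even for the Euclidean distance in the plane.

\section{Background}

\subsection{Transport problem}

There are $M$ sinks, or \emph{bidders}, with demands $d_i\ge0$, and $N$ sources, or \emph{lots}, with supplies $s_j>0$. Both sum to $L$. Every arc is present and has a real cost $c_{ij}$. Following the auction literature, we maximize $\sum c_{ij}f_{ij}$ over flows $f\ge0$ with row sums $d_i$ and column sums $s_j$; a distance therefore enters with a minus sign. We write $d(X)$ and $s(A)$ for the total weight of a set $X$ of bidders or a set $A$ of lots. Logarithms are to base 2.

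\subsection{Dual problem and excess}

A price vector $p\in\R^N$ is \emph{optimal} if it minimizes
\[
D(p):=\sum_i d_i\max_j\{c_{ij}-p_j\}+\sum_j s_jp_j .
\]
Let $J_i(p)$ be the set of lots attaining the maximum for bidder $i$. An \emph{allocation at $p$} is a flow with row sums $d_i$ such that $f_{ij}>0$ only if $j\in J_i(p)$. Its \emph{excess} is $\sum_j\max\{0,\sum_if_{ij}-s_j\}$. An allocation with excess $E$ places between $s(A)-E$ and $s(A)+E$ on each set $A$ of lots.

Let $e(p)$ be the least excess of an allocation at $p$. By the max-flow min-cut theorem,
\begin{equation}\label{eq:hall}
e(p)=\max_{A}\{h_p(A)-s(A)\},\qquad h_p(A):=d(\{i: J_i(p)\subseteq A\}).
\end{equation}
By complementary slackness, $p$ is optimal if and only if $e(p)=0$, and an allocation without excess is an optimal plan. If the weights are integers, so is $e(p)$.

\subsection{Sweeps and storage}

The supplies are given in advance. In a \emph{sweep}, the bidders appear in the order $1,\dots,M$, and each reveals its demand and its costs. The costs are \emph{known} if any $c_{ij}$ can also be evaluated without a sweep. This is the case when the sinks form a fixed mesh and only the density is data. Otherwise the costs are \emph{streamed}.

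A method has \emph{storage $S$} if it carries at most $S$ numbers from one bidder to the next. It may use randomness and any amount of computation, and by convention it makes at least one sweep. Throughout, we assume
\begin{equation}\label{eq:range}
N\ge6,\qquad (N\log M)^{\alpha}\le S\le M^{1/\alpha},
\end{equation}
where $\alpha$ is a sufficiently large absolute constant.

Our algorithms use exact arithmetic. In the lower bounds, each stored number may be an arbitrary string of $S$ bits. This covers our own algorithm on the instances concerned: their weights are integers with $O(N\log M)$ bits, and a price can be recorded by naming the $O(N)$ costs of which it is a signed sum.

\subsection{Earlier methods}

For $N=2$, an optimal price is a weighted quantile of the numbers $c_{i1}-c_{i2}$. With unit weights this is selection, which takes $\Theta(\log M/\log S)$ sweeps~\cite{MP,GM}.

For general $N$, Tokuyama and Nakano~\cite{TN} used random sampling to solve asymmetric problems in a time that depends on the logarithm of the weight ratio. Our basic iteration is a limited-storage form of that idea. Strongly polynomial methods for asymmetric problems, such as Brenner's~\cite{Br}, keep all the bidders in memory. Streaming methods for transport and flows~\cite{AJJST,BSW} use storage at least proportional to $M+N$.

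Cutting-plane methods need little storage and one sweep per subgradient. For integer costs bounded by $K$, they can minimize $D$ with $O(N\log(NK))$ subgradients~\cite{Ji}, but this gives no exact bound for irrational costs. Clarkson's method~\cite{Cl} solves linear programs with few variables in few sweeps~\cite{AKZ}. It relies on the optimum being determined by a few constraints. That fails here, because $D$ is a sum over the bidders, and deleting any one of them changes the balance.

\subsection{Factors motivating the sampling auction}

Sampling bidders in proportion to their weight reduces the excess by a power of $S$ in a few sweeps. With integer weights, the excess soon falls below 1 and must vanish. With real weights this argument fails. If $d_i=2^{-i}$, for example, a sample sees only the few heaviest bidders still in doubt.

We therefore put the sampling step to a second use. Applied at a price $p$ that is not optimal, it yields two lots whose price difference at $p$ is provably too small. Inequalities of this kind point in only $N(N-1)$ directions. Consequently, refuting a random sample of candidate prices refutes almost all the other candidates as well, whatever the weights may be.

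\section{Sampling auction for the transport problem}

\subsection{Description and terminology}

Put $B:=\lfloor S^{1/11}\rfloor$. By~\eqref{eq:range},
\begin{equation}\label{eq:B}
B\ge 32N^2\log(4M).
\end{equation}
For lots $j\ne k$, the \emph{threshold} of bidder $i$ is $t_i^{jk}:=c_{ij}-c_{ik}$. The bidder strictly prefers $j$ to $k$ exactly when $p_j-p_k<t_i^{jk}$.

We assume that, for each pair $(j,k)$, the $M$ thresholds are distinct. To arrange this, add $\xi ij$ to $c_{ij}$, where $\xi>0$ is sufficiently small and is carried symbolically. An allocation at a price for the perturbed costs remains an allocation when $\xi$ is set to zero.

At any price $p$, at most $\binom N2$ bidders are then \emph{tied}, meaning that $|J_i(p)|>1$. The others fall into the classes $C_j:=\{i:J_i(p)=\{j\}\}$. To \emph{evaluate} $p$, we make one sweep, storing the tied bidders and the totals $d(C_j)$. These determine $e(p)$ and an allocation attaining it.

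\subsection{Iteration}

An iteration starts from an evaluated price $p$ with $E:=e(p)>0$. It has three phases, each using one sweep. Unlike those of a classical auction, its prices may fall as well as rise.

\subsubsection{Claims phase}
\begin{enumerate}
\item Mark each untied bidder independently, with probability $\min\{1,Bd_i/E\}$. A marked bidder claims the quantity $\max\{d_i,E/B\}$.
\item For each ordered pair $(j,k)$, list the marked bidders of $C_j$ by increasing $t_i^{jk}$. As they arrive, discard all entries beyond the shortest initial segment whose claims total at least $4E$. At most $4B$ entries remain.
\item Let $\theta_{jk}$ be the last threshold on this list, or $+\infty$ if its claims total less than $4E$.
\end{enumerate}

\subsubsection{Sampling phase}
\begin{enumerate}
\item A bidder $i\in C_j$ is \emph{settled} if $t_i^{jk}>\theta_{jk}$ for every $k\neq j$. Compute the settled weight $\sigma_j$ of each class.
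\item Store the tied bidders, and each $i\in C_j$ with $t_i^{jk}=\theta_{jk}$ for some $k$.
\item Let $V$ be the set of remaining bidders. If $d(V)>0$, draw $B^5$ of them independently, in proportion to $d_i$, by reservoir sampling. Give each draw the weight $d(V)/B^5$.
\end{enumerate}

\subsubsection{Clearing phase}
\begin{enumerate}
\item Form the \emph{small problem}, whose bidders are those stored or drawn and whose supplies are $s_j-\sigma_j$.
\item Let $p'$ be a basic optimal price for it. If some supply is not positive, take $p'=p$.
\item Evaluate $p'$ on the original problem.
\end{enumerate}
The iteration \emph{succeeds} if $e(p')\le E/B$. It stores $O(B^6)$ numbers.

\subsection{Elimination round}

An elimination round takes a probability distribution $\mu$ on price vectors. Its subroutines share their sweeps, so it uses five sweeps and $O(B^{10})$ storage.
\begin{enumerate}
\item Draw $B^3$ independent \emph{trial prices} from $\mu$ and evaluate them. Stop if one is optimal.
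\item From each trial price $p$, run $B$ independent iterations. Let $f'$ be the best allocation they produce, and $E'$ its excess.
\item For each trial price and each pair $(j,k)$, let $X_{jk}:=\{i: f'_{ik}>0,\ t_i^{jk}>p_j-p_k\}$. If
\begin{equation}\label{eq:test}
\sum_{i\in X_{jk}}f'_{ik}>E',
\end{equation}
record the following \emph{cut}, an inequality in a variable price $q$:
\begin{equation}\label{eq:cut}
q_j-q_k\ \ge\ \min_{i\in X_{jk}}t_i^{jk}.
\end{equation}
\end{enumerate}
Only the strongest cut for each pair is kept between rounds. The choice of $\mu$ is given in Section~\ref{s:term}.

\subsection{Resulting transport plan}

The output is a price $p$ and the flows of the bidders tied at $p$. Every other bidder takes its whole demand from its best lot. One more sweep lists the plan and computes its cost.

\section{Mathematical results}

Our main result is the following.

\begin{theorem}\label{th:main}
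Assume~\eqref{eq:range}. Consider problems with known real costs, at most $M$ sinks and at most $N$ sources, and methods with storage $S$ that succeed with probability at least $2/3$.
\begin{enumerate}
\item[(a)] For real weights and $0\le\delta\le1/2$, the number of sweeps needed to find a price with $e(p)\le\delta L$ is
\[
\Theta\left(1+\frac{\min\{\log(1/\delta),\ N\log M\}}{\log S}\right).
\]
In particular, an optimal price takes $\Theta(N\log M/\log S)$ sweeps.
\item[(b)] For integer weights of total at most $L$, an optimal price takes $\Theta(1+\min\{\log L,N\log M\}/\log S)$ sweeps.
\end{enumerate}
The upper bounds also deliver an allocation of excess $e(p)$. The lower bounds hold for costs $c_{ij}=-\phi(x_i-y_j)$ with $x_i,y_j\in\R^2$, where $\phi$ is the squared Euclidean norm or any fixed norm differentiable away from the origin.
\end{theorem}

The last class includes every $\ell^q$ norm with $1<q<\infty$. We prove the upper bounds in Sections~\ref{s:conv} and~\ref{s:term}, and the lower bounds in Section~\ref{s:lower}.

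\subsection{Convergence of the sampling auction}\label{s:conv}

\subsubsection{Small excess implies little displacement}

\begin{lemma}\label{l:stable}
In any transport problem, let $f$ be an allocation at $p$ with excess $E$, and let $p^*$ be optimal. Then for every lot $j$,
\[
\sum_{i:\,j\notin J_i(p^*)}f_{ij}\le E .
\]
\end{lemma}

\begin{proof}
Let $z=p^*-p$ and $A=\{k:z_k<z_j\}$. Suppose $f_{ik}>0$ for some $k\in A$. Then $k$ was a best lot for $i$ at $p$, and $z_l>z_k$ for every $l\notin A$. Hence $J_i(p^*)\subseteq A$.

Suppose next that $f_{ij}>0$ and $j\notin J_i(p^*)$. At $p^*$, no lot outside $A$ is better for $i$ than $j$ is. So again $J_i(p^*)\subseteq A$.

Writing $F$ for the sum to be bounded, and noting that $j\notin A$, we obtain
\[
s(A)\ \ge\ h_{p^*}(A)\ \ge\ \sum_i\sum_{k\in A}f_{ik}+F\ \ge\ s(A)-E+F. \qedhere
\]
\end{proof}

\subsubsection{Iterations reduce the excess}

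\begin{theorem}\label{th:iter}
For arbitrary real weights and streamed real costs, an iteration succeeds with probability at least $1/2$.
\end{theorem}

\begin{proof}
We first show that, with probability at least $7/8$, every pair $(j,k)$ satisfies
\begin{align}
d(\{i\in C_j:t_i^{jk}\le\theta_{jk}\})&>3E\quad\text{if }\theta_{jk}<\infty,\label{eq:long}\\
d(\{i\in C_j:t_i^{jk}<\theta_{jk}\})&\le8E.\label{eq:short}
\end{align}
The total claim of a fixed set of untied bidders of weight $w$ has mean $w$ and variance at most $wE/B$. Order $C_j$ by $t_i^{jk}$. If~\eqref{eq:long} fails, the longest initial segment of weight at most $3E$ claims at least $4E$. If~\eqref{eq:short} fails, the shortest initial segment of weight above $8E$ exists and claims less than $4E$. By Chebyshev's inequality, these events have probabilities at most $3/B$ and $1/(2B)$. The sum over all pairs is at most $4N^2/B\le1/8$.

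Assume~\eqref{eq:long} and~\eqref{eq:short}. Each bidder in $V$ lies in one of the sets in~\eqref{eq:short}, so $d(V)\le8N^2E$. Consider the sets in~\eqref{eq:long}, together with the sets $\{i:J_i(q)\subseteq A\}$ for all $q$ and $A$. Every $J_i(q)$ is determined by the position of each difference $q_j-q_k$ among its $M$ thresholds. The family therefore has at most $N^2+2^N(2M+1)^{\binom N2}\le(4M)^{N^2}$ members.

By Hoeffding's inequality and~\eqref{eq:B}, the draws estimate $d(X\cap V)$ to within $E/B$ for every $X$ in the family, except with probability
\[
2(4M)^{N^2}\exp\left(-\frac{2B^5}{(8N^2B)^2}\right)\le\frac14 .
\]
Assume that they do. We show that the iteration succeeds.

If $\sigma_j>0$, then every $\theta_{jk}$ is finite, and $C_j$ has unsettled weight above $3E$. Since $d(C_j)\le s_j+E$ by~\eqref{eq:hall}, it follows that $\sigma_j<s_j$. Thus the small problem has positive supplies, and it is balanced by construction. Let $\tilde e$ denote its least excess function.

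Let $R=\{q:q_j-q_k\le\theta_{jk}\text{ for all }j\ne k\}$. Each finite $\theta_{jk}$ is the threshold of a bidder in $C_j$, so $p\in R$. At every $q\in R$, a settled bidder of $C_j$ has $j$ as its only best lot. Applying~\eqref{eq:hall} to both problems gives
\begin{equation}\label{eq:approx}
|e(q)-\tilde e(q)|\le E/B\qquad(q\in R).
\end{equation}
In particular, $\tilde e(p)\le2E$.

Suppose $p'_j-p'_k>\theta_{jk}$ for some pair. The bidders in~\eqref{eq:long} have $j$ as their only best lot at $p$, and do not have it as a best lot at $p'$. In the small problem they weigh more than $3E-E/B\ge2E$. This contradicts Lemma~\ref{l:stable}. Hence $p'\in R$, and~\eqref{eq:approx} gives $e(p')\le E/B$.
\end{proof}

Start from $p=0$, where $e(p)\le L$, and keep the result of each successful iteration. The excess reaches $\delta L$ after $O(1+\log(1/\delta)/\log S)$ expected sweeps. For integer weights, $\delta=1/(2L)$ gives an optimal price. Neither statement requires known costs.

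\subsection{Termination independent of the weights}\label{s:term}

\subsubsection{Every nonoptimal price yields a cut}

\begin{lemma}\label{l:cut}
Every recorded cut is satisfied by all optimal prices, and is violated by the trial price that produced it. A nonoptimal trial price $p$ produces a cut whenever $E'\le e(p)/B$.
\end{lemma}

\begin{proof}
Let $p^*$ be optimal and suppose~\eqref{eq:test} holds. By Lemma~\ref{l:stable}, applied to $f'$ and the lot $k$, some $i\in X_{jk}$ has $k\in J_i(p^*)$. Then $p_j^*-p_k^*\ge t_i^{jk}$, which implies~\eqref{eq:cut}. The trial price violates~\eqref{eq:cut} by the definition of $X_{jk}$.

Now let $E=e(p)>0$ and $E'\le E/B$, and choose $A$ attaining~\eqref{eq:hall}. The bidders with $J_i(p)\subseteq A$ weigh $s(A)+E$, while $f'$ places at most $s(A)+E'$ on $A$. So $f'$ places at least $E-E'$ of their weight outside $A$.

If such a bidder has $f'_{ik}>0$ with $k\notin A$, then $i\in X_{jk}$ for any $j\in J_i(p)$. The left sides of~\eqref{eq:test} therefore sum to at least $E-E'>N^2E'$, and one of them exceeds $E'$.
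\end{proof}

\subsubsection{Refuting a sample refutes most candidates}

\begin{theorem}\label{th:elim}
For every $\mu$, with probability at least $1/2$, an elimination round either finds an optimal price or records cuts whose common solution set has $\mu$-measure at most $1/B$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:iter} and Lemma~\ref{l:cut}, every nonoptimal trial price produces a cut, except with probability $B^32^{-B}<1/4$. The rest is a sample compression argument, as in~\cite{FW}.

Suppose all the trial prices produce cuts. For each pair $(j,k)$ that has a cut, select the trial price with the largest value of $p_j-p_k$ among those producing a cut for that pair. Call this value $b_{jk}$. Let $Z$ be the set of $q$ with $q_j-q_k>b_{jk}$ for all these pairs. Then $Z$ contains the solution set of the cuts, and contains no trial price.

There are at most $(B^3+1)^{N^2}$ ways to assign a trial index, or none, to each pair. Each fixed assignment defines a set $Z$ from at most $N^2$ trial prices, and the other trial prices are independent of that set. The probability that some assignment gives a set of measure above $1/B$ containing no trial price is thus at most
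\[
(B^3+1)^{N^2}(1-1/B)^{B^3-N^2}\le \exp(-B^2/2)<1/4. \qedhere
\]
\end{proof}

We call a round \emph{successful} if it has one of these two outcomes.

\subsubsection{Sampling auction terminates}

\begin{theorem}\label{th:known}
With known real costs and arbitrary real weights, an optimal price and plan can be found in $O(N\log M/\log S)$ expected sweeps.
\end{theorem}

\begin{proof}
Normalize $q_1=0$. The hyperplanes $q_j-q_k=t_i^{jk}$ divide the price space into closed cells, none containing a line. The function $D$ is affine on each cell and attains its minimum, so some vertex is optimal.

A vertex is determined by $N-1$ of the hyperplanes. Hence the vertices can be listed, with repetitions, in a list of length at most $(MN^2)^N\le M^{3N}$. The list depends only on the costs. We can run through it without storing it and without making a sweep.

In each round, let $\mu$ be uniform on the entries that satisfy all previous cuts. By Lemma~\ref{l:cut}, an optimal entry always remains. A successful round that does not stop divides the number of remaining entries by at least $B$. There are therefore at most $1+3N\log M/\log B$ successful rounds, and Theorem~\ref{th:elim} gives the result.
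\end{proof}

Run this procedure alongside that of Section~\ref{s:conv}, and stop after three times the smaller bound on the expected number of sweeps. By Markov's inequality, this proves the upper bounds in Theorem~\ref{th:main}.

\subsubsection{Streamed costs}

A different choice of $\mu$ avoids both the enumeration and the need for known costs. Recall that a plan $f$ and a price $p$ satisfy \emph{$\varepsilon$-complementary slackness} if $f_{ij}>0$ implies $c_{ij}-p_j\ge\max_k\{c_{ik}-p_k\}-\varepsilon$. This is the guarantee given by the general auction.

\begin{theorem}\label{th:streamed}
Let the weights be arbitrary reals and let the costs be streamed. If the costs are integers with $|c_{ij}|\le K$, where $K\ge1$, an optimal price and plan can be found in $O(N\log(KM)/\log S)$ expected sweeps. If they are reals with $|c_{ij}|\le C$, the same bound with $K=1+C/\varepsilon$ suffices for a complete plan satisfying $\varepsilon$-complementary slackness.
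\end{theorem}

\begin{proof}
The second statement follows from the first by rounding each cost to the nearest multiple of $\varepsilon$.

For the first, use the integer costs $2MN^2c_{ij}+ij$ in place of the symbolic perturbation. Their thresholds are distinct. The terms $ij$ change the cost of a simple cycle by at most $MN^2$, so a plan optimal for the new costs is optimal for the old. Prices for the old costs can then be found in one more sweep, by collecting and solving the inequalities $p_j-p_k\le\min\{c_{ij}-c_{ik}:f_{ij}>0\}$.

Let the integer $K'=O(KMN^2)$ bound the new costs. At an optimal price every lot is best for some bidder. So the polytope $\{q:q_1=0,\ |q_j-q_k|\le2K'\text{ for all }j,k\}$ contains all normalized optimal prices. Let $P$ be its intersection with the cuts recorded so far, and let $\mu$ be uniform on $P$ within its affine hull.

The hyperplanes $q_j-q_k\in\Z$ triangulate the price space. Since the cuts have integer right sides, $P$ is a union of faces of this triangulation, and those of dimension $\dim P$ have equal volume~\cite{LP}. Let $\nu(P)\ge1$ count the latter. Initially $\nu(P)\le(4K'N)^N$.

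The count never increases, even when the dimension drops. Indeed, each top-dimensional simplex of the new polytope is a face of a top-dimensional simplex of the old one. Two of them cannot be faces of the same simplex, because they have the same affine hull.

A successful round therefore stops, lowers $\dim P$, or divides $\nu(P)$ by at least $B$. There are at most $N+N\log(4K'N)/\log B$ such rounds.
\end{proof}

The proof tolerates a small error in the distribution of the trial prices. A standard sampler for convex bodies~\cite{DFK} thus makes this procedure run in polynomial time.

\subsection{Optimality of the sampling auction}\label{s:lower}

We reduce from pointer chasing. Write $[n]=\{0,\dots,n-1\}$. Alice and Bob each hold a map from $[n]$ to $[n]$. Let $\varphi_t$ be Alice's map for odd $t$ and Bob's for even $t$. The \emph{pointers} are $z_0=0$ and $z_t=\varphi_t(z_{t-1})$. We use the following result of Mao, Yang and Zhang~\cite[Corollary 1.3]{MYZ}, which sharpens~\cite{NW,Ye}.

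\begin{theorem}[\cite{MYZ}]\label{th:pc}
Any randomized protocol in which Alice speaks first, at most $\kappa-1$ messages are sent, and the parity of $z_\kappa$ is output with probability at least $2/3$, communicates $\Omega(n/\kappa+\kappa)$ bits.
\end{theorem}

Suppose Alice knows the demands of an initial segment of the bidders, and Bob knows the rest. They can simulate a sweep with two messages of at most $S^2$ bits. If $n\ge S^5$ and $\kappa\le S$, then $\kappa S^2\le n/(\kappa S)$, and $S$ is large by~\eqref{eq:range}. Theorem~\ref{th:pc} then has the following consequence.
\begin{equation}\label{eq:pc}
\text{If the optimal price reveals $z_\kappa$, finding it takes at least $\kappa/2$ sweeps.}
\end{equation}
This remains true if every bidder has unlimited private memory, for instance to record its own claims.

\subsubsection{Graded weights make prices compute}

Rapidly decreasing weights are a known way to force an order of evaluation on a flow problem~\cite{GSS,ACK}. Here they make each price an order statistic of bids that depend on earlier prices.

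\begin{definition}[Cascade]
Each lot has a level in $\{0,\dots,H\}$, and only one lot, called $0$, has level $0$. Each other lot $j$ has a group $G_j$ of bidders with integer \emph{multiplicities} $m_i\ge0$, and an integer \emph{rank} $1\le\rho_j\le\sum_{i\in G_j}m_i$. Each $i\in G_j$ has a nonempty set $A_i$ of lots of lower level than $j$, real offsets $a_{ik}$, and a \emph{bid}
\[
b_i(p):=\min_{k\in A_i}\{p_k+a_{ik}\}.
\]
Define $p^\circ$ level by level: $p^\circ_0=0$, and $p^\circ_j$ is the $\rho_j$-th largest bid $b_i(p^\circ)$ in $G_j$, counted with multiplicity.

The \emph{proper arcs} of $i\in G_j$ have costs $c_{ij}=0$ and $c_{ik}=-a_{ik}$ for $k\in A_i$. Its other arcs may have any costs with $c_{il}-p^\circ_l\le-p^\circ_j$. With $m=\sum_im_i$ and $W_j=4(4m)^{H-\operatorname{level}(j)}$, the weights are
\[
d_i=m_iW_j\quad(i\in G_j),\qquad s_j=(\rho_j-\tfrac12)W_j\quad(j\ne0),\qquad s_0=L-\sum_{j\ne0}s_j .
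\]
\end{definition}

All these weights are integers, with $s_0\ge2$ and $L\le(4m)^H$.

\begin{lemma}\label{l:cascade}
The only optimal price of a cascade with $p_0=0$ is $p^\circ$.
\end{lemma}

\begin{proof}
First allow only proper arcs. The groups of higher level than $j$ weigh at most $W_j/4<s_j$ in total. To get a feasible plan, work down from the top level: complete the load of $j$ from $G_j$, and send the remainder of each $i\in G_j$ to any lot of $A_i$. Lot $0$ receives $s_0$ by balance. Hence an optimal price $p$ exists, and we normalize $p_0=0$.

Suppose $p$ agrees with $p^\circ$ below the level of $j$. If $p_j<p_j^\circ$, then bidders weighing at least $\rho_jW_j>s_j$ have $j$ as their only best lot. If $p_j>p_j^\circ$, the bidders with $j$ as a best lot weigh at most $(\rho_j-1)W_j+W_j/4<s_j$. Both are impossible, so $p=p^\circ$ by induction.

Restoring the other arcs does not decrease $D$ anywhere, and does not change $D(p^\circ)$. So $p^\circ$ remains the unique normalized minimizer.
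\end{proof}

\subsubsection{One median follows many pointers}

The next lemma is the padding construction from lower bounds for selection~\cite{GM,CCM}.

\begin{lemma}\label{l:median}
Let $w_0\in[n]$, and let $w_t=\psi_t(w_{t-1})$ for maps $\psi_1,\dots,\psi_r$ from $[n]$ to $[n]$. There is a multiset of $(2n-1)^r$ elements of $[n^r]$ whose median has base-$n$ digits $w_1\cdots w_r$. It is the union of a fixed multiset and $r$ others, of which the $t$-th depends only on $w_0$ and $\psi_t$.
\end{lemma}

\begin{proof}
For $r=0$, take $\{0\}$. For $r>0$, let $b=(2n-1)^{r-1}$. For each $a\in[n]$, take the multiset for the start $a$ and the maps $\psi_2,\dots,\psi_r$, shifted by $an^{r-1}$. Add $(n-1-w_1)b$ copies of $0$ and $w_1b$ copies of $n^r-1$. In sorted order, the block $a=w_1$ has $(n-1)b$ elements on each side. Its median is therefore the median of the whole, and both claims follow by induction.
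\end{proof}

\subsubsection{Medians can be chained}\label{s:chain}

Bids are increasing functions of earlier prices. To let one median select an arbitrary next multiset, we store it twice, with opposite signs.

Let $n=S^5$, let $r\ge1$ and $1\le T\le N$ be integers, and put $Q=n^r$. For $1\le\tau\le T$ and $a\in[Q]$, let $Y_\tau(a)$ be the multiset of Lemma~\ref{l:median} for the start $a\bmod n$ and the maps $\varphi_{(\tau-1)r+1},\dots,\varphi_{\tau r}$. Put $\zeta_0=0$, and let $\zeta_\tau$ be the median of $Y_\tau(\zeta_{\tau-1})$. Then $\zeta_T\bmod n=z_{rT}$.

We build a cascade with lots $u_\tau,v_\tau$ for $0\le\tau\le T$, and $u'_\tau,v'_\tau$ for $0\le\tau<T$. We write $p(u)$ for the price of lot $u$. A \emph{copy} of $u$ is a lot of rank 1 with one bidder, of multiplicity 1, who bids $p(u)$.
\begin{itemize}
\item The lot $u_0$ is lot $0$. The lot $v_0$ is a copy of it at level 1.
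\item The lots $u'_\tau$ and $v'_\tau$ are copies of $u_\tau$ and $v_\tau$ at level $2\tau+2$.
\item For $\tau\ge1$, the lots $u_\tau$ and $v_\tau$ have level $2\tau+1$ and rank $((2n-1)^r+1)/2$. For every $a,y\in[Q]$, their groups contain the respective bids
\begin{gather*}
\min\{p(u_{\tau-1})-aQ^{1-\tau},\ p(v_{\tau-1})+aQ^{1-\tau}\}+yQ^{-\tau},\\
\min\{p(u'_{\tau-1})-aQ^{1-\tau},\ p(v'_{\tau-1})+aQ^{1-\tau}\}-yQ^{-\tau},
\end{gather*}
each with the multiplicity of $y$ in $Y_\tau(a)$.
\end{itemize}
We claim that
\begin{equation}\label{eq:rails}
p^\circ(u_\tau)=-p^\circ(v_\tau)=\zeta_\tau Q^{-\tau}.
\end{equation}
This is clear for $\tau=0$. If it holds for $\tau-1$, the two bids above equal $Q^{-\tau}(\pm y-Q|\zeta_{\tau-1}-a|)$. Since $0\le y<Q$, the $(2n-1)^r$ bids with $a=\zeta_{\tau-1}$ exceed all the others in their group. The chosen rank selects their median, which proves~\eqref{eq:rails}.

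By Lemma~\ref{l:median}, each multiplicity is the sum of a part known to Alice and a part known to Bob. Represent the two parts by separate bidders, and list Alice's bidders first. The costs and supplies can be fixed independently of the maps: all prices $p^\circ_j$ lie in $[-1,1]$, so an arc that is not proper may have any cost at most $-2$, and each group has a fixed total multiplicity.

The cascade has $4T+2$ lots and $4TQ^2+2T+1\le n^{3r}$ bidders. Its total multiplicity is $m=2TQ(2n-1)^r+2T+1$, so $4m\le n^{4r}$. Since $H=2T+1$,
\begin{equation}\label{eq:size}
L\le n^{12rT}.
\end{equation}

\subsubsection{The chain can be drawn in the plane}

\begin{lemma}\label{l:plane}
Let $\phi$ be as in Theorem~\ref{th:main}. There are points $x_i,y_j\in\R^2$, a vector $\pi$ and a number $\lambda>0$, all independent of the two maps, with the following property. With the weights of Section~\ref{s:chain} and the costs $-\phi(x_i-y_j)$, the optimal price is $\pi+\lambda p^\circ$, uniquely up to an additive constant.
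\end{lemma}

\begin{proof}
We choose the functions $g_j(x)=\phi(x-y_j)+\pi_j$ one at a time. Call a triple of lots a \emph{junction} at $x$ if their functions are equal at $x$, are strictly smaller there than all the others, and are $C^1$ near $x$ with affinely independent gradients.

If $\phi$ is a norm differentiable away from the origin, its dual norm is strictly convex. The gradients lie on the dual unit circle, so any three distinct gradients are affinely independent. For either kind of $\phi$, we get a first junction at the origin from three sites with $\phi(y_j)=1$, distinct gradients, and $\pi_j=0$.

\emph{Inserting a lot.} Given a junction $\{j,k,l\}$ at $x_0$, we can add a lot that forms a junction with each two of $j,k,l$, while preserving finitely many given junctions with other triples.

By the inverse function theorem, $(g_k-g_j,\ g_l-g_j)$ are local coordinates at $x_0$. Let $\gamma(t)$ be the point with coordinates $(0,t)$. For small $t>0$ we have $g_j=g_k<g_l$ at $\gamma(t)$, and the other existing functions are larger. We define the new function $g$ using a small $\eta>0$.

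If $\phi$ is the squared Euclidean norm, take $g=(g_j+g_k+g_l)/3-\eta$. This has the required form, with its site at the centroid. It forms a junction with $j$ and $k$ at $\gamma(3\eta)$.

If $\phi$ is a norm, take $g(x)=\phi(x-x_0)+g_j(x_0)-\eta$, and let $w=\gamma'(0)$. The gradients of $g_j$ and $g_k$ at $x_0$ are distinct dual unit vectors with the same value $\beta$ on $w$. Only one dual unit vector has the value $\phi(w)$ on $w$, so $\beta<\phi(w)$. Hence
\[
(g-g_j)(\gamma(t))=-\eta+(\phi(w)-\beta)t+o(t)
\]
vanishes at some $t>0$ that tends to $0$ with $\eta$. The gradient of $g$ at that point tends to $\nabla\phi(w)$, which differs from the other two gradients. So the point is a junction when $\eta$ is small.

The other two pairs are symmetric. In both cases $g+\eta\ge(g_j+g_k+g_l)/3$ everywhere; for a norm this follows from the triangle inequality. At a junction with a different triple, this average exceeds the minimum of the functions. That junction therefore survives when $\eta$ is small.

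\emph{Placing the lots.} Begin with the junction $\{u_0,v_0,u_0'\}$. Given the junction $\{u,v,u'\}$ of lots with subscript $\tau-1$, insert in turn
\[
v_\tau\text{ into }\{u,v,u'\},\qquad u_\tau\text{ into }\{u,v,v_\tau\},\qquad v'=v'_{\tau-1}\text{ into }\{v,u',v_\tau\}.
\]
If $\tau<T$, insert $u'_\tau$ into $\{u,u_\tau,v_\tau\}$, which creates the next junction $\{u_\tau,v_\tau,u'_\tau\}$. No lot is ever inserted into
\[
\{u,v,u_\tau\},\quad\{u',v',v_\tau\},\quad\{u,u',v_\tau\},\quad\{v,u',v'\}.
\]
The proper arcs of each bidder all end in one of these surviving junctions.

\emph{Placing the bidders.} Let $c_{ij}$ denote the cascade costs, and let $\{j,k,l\}$ be the junction for bidder $i$. For small $\lambda$, let $x_i$ be the nearby point with local coordinates $\lambda(c_{ij}-c_{ik},\ c_{ij}-c_{il})$. For any lot $b$, consider
\[
\frac{-\phi(x_i-y_b)-\pi_b+g_j(x_i)}{\lambda}+c_{ij}.
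\]
This equals $c_{ib}$ for $b\in\{j,k,l\}$. For every other $b$, it tends to $-\infty$ as $\lambda\to0$. So for small $\lambda$, the geometric costs arise from valid cascade costs by scaling by $\lambda$ and adding row constants and the column constants $\pi_b$. Lemma~\ref{l:cascade} completes the proof.
\end{proof}

\subsubsection{Lower bound on sweeps}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
Let $\ell$ be the minimum that appears in (a) or (b), and let $n=S^5$. If $\ell<13\log n$, one sweep already meets the bound. Otherwise, put
\[
r=\left\lfloor\frac{\min\{\ell,\log M\}}{13\log n}\right\rfloor,\qquad
T=\left\lfloor\min\left\{\frac{N-2}{4},\ \frac{\ell}{13r\log n}\right\}\right\rfloor .
\]
Both are at least 1, by~\eqref{eq:range}. Since $N\min\{\ell,\log M\}\ge\ell$, we have $rT=\Omega(\ell/\log S)$. Also $rT\le N\log M\le S$.

The planar problem of Lemma~\ref{l:plane} has at most $N$ lots and at most $M$ bidders. By~\eqref{eq:size}, its weights are integers of total less than $2^\ell$. It is therefore admissible in (b). In (a), the permitted excess is less than 1, so an acceptable price must be optimal.

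By~\eqref{eq:rails}, the optimal price reveals $\zeta_T$, and hence $z_{rT}$. By~\eqref{eq:pc}, finding it takes at least $rT/2$ sweeps.
\end{proof}

The exact lower bounds also apply to computing only the optimal cost. Moving one unit of supply from $u_0$ to $u_T$ leaves the proof of Lemma~\ref{l:cascade} valid, because $W_j\ge4$. It changes the optimal cost by the difference between the optimal prices of these two lots. A constant number of parallel runs thus reveals $z_{rT}$.

\subsubsection{Two cost values suffice}

The planar examples place their points very precisely. The growth with $N$ does not depend on that precision.

\begin{theorem}\label{th:two}
Assume~\eqref{eq:range}. With unrestricted weights, finding an optimal price takes $\Omega(N/\log S)$ sweeps, even if the costs are known and all equal $-1$ or $-2$.
\end{theorem}

\begin{proof}
Let $b=\lceil5\log S\rceil$, $n=2^b$ and $\kappa=\lfloor(N-2)/(2b)\rfloor$. We may assume $\kappa\ge1$. We build a cascade in which the lot $(t,h,\beta)$ has price 1 if bit $h$ of $z_t$ equals $\beta\in\{0,1\}$, and price 0 otherwise. For $t=0$, these lots are identified with lot $0$ or with a lot of level 1 whose only bid is $p_0+1$.

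For $1\le t\le\kappa$, the lot $(t,h,\beta)$ has level $t+1$ and rank 1. One bidder in its group, of multiplicity 1, bids $p_0$. For each $a\in[n]$ with bits $a_1,\dots,a_b$, another bidder bids $\min_g p(t-1,g,a_g)$. Its multiplicity is 1 if bit $h$ of $\varphi_t(a)$ equals $\beta$, and 0 otherwise. This bid is 1 for $a=z_{t-1}$ and 0 for all other $a$. The prices are therefore as stated, by induction.

All proper arcs cost $0$ or $-1$. The prices are $0$ or $1$, so the other arcs may be given cost $-1$. Now subtract 1 from every cost. Each multiplicity is known to one player, and the total at each level is fixed, so the supplies do not depend on the maps. There are at most $N$ lots and $N(n+1)\le M$ bidders. The result follows from~\eqref{eq:pc}.
\end{proof}

For $2\le K\le M^{O(1)}$, Theorem~\ref{th:streamed} is therefore optimal to within a factor $O(\log M)$.

\section{Conclusions}

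The dependence on the weight range that Walsh and Dieci observed has a counterpart in every method with small storage. On asymmetric problems, each sweep can gain on the order of $\log S$ bits of accuracy in the marginals, and in the worst case no more. After $O(N\log M/\log S)$ sweeps, an exact solution is available for all real weights. Both bounds are already tight for planar $\ell^q$ costs with $1<q<\infty$.

These results count sweeps and storage, and we have not tested the method numerically. The exponent $\alpha$ is large, and we have not tried to reduce it. The basic iteration and the procedure of Theorem~\ref{th:streamed} can be run in polynomial time, but the enumeration in Theorem~\ref{th:known} takes time $M^{O(N)}$.

Two questions remain. Can the bound of Theorem~\ref{th:known} be attained in polynomial time? And does it still hold when arbitrary real costs are streamed along with the weights?

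\end{document}
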